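# A Counterexample and a Corrected Supermodularity Theorem for Non-Uniform Sampling in Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract—** Hartman and Baras state that the mean square error (MSE) of a Kalman filter is supermodular in the set of sampling times, provided that $A$ and $C$ have nonnegative entries and the noise covariances are multiples of the identity obeying two bounds. This statement is false, so it has no proof at full strength. A two-state system meets all the hypotheses and violates the conclusion, as do nearby systems with strictly positive entries. We give a short proof of a corrected theorem, in which the upper bound on the process noise variance $\omega$ is replaced by one that measures how far the entries of $A$ and $C$ are from zero. The proof consists of completing squares and differentiating twice. In the same noise model, it covers all nonnegative systems with a scalar state, and all systems with strictly positive entries below an explicit signal-to-noise threshold. Under the original hypotheses, greedy sampling attains a fraction $1-e^{-1/\omega}$ of the optimal error reduction, but no universal constant fraction.

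## I. INTRODUCTION

A sensor with a limited energy budget can report only at some of the available times. A natural way to choose those times is to add them one by one, always taking the time that lowers the estimation error most. If the error is supermodular, this greedy rule attains a fraction $1-1/e$ of the best possible reduction [2]. The main theorem of Hartman and Baras [1] asserts supermodularity in the following setting:

- The dynamics and the sensor are linear and time-invariant, with entrywise nonnegative matrices.
- The initial state and the noises are independent and Gaussian, with covariances that are multiples of the identity.
- The variances satisfy two inequalities, recalled in Section II-B.

Section II fixes the model. Section III-B disproves the theorem of [1] and proves a corrected version. Sections III-C and III-D treat the greedy algorithm and the total error. Section IV gives examples that limit further improvement, and Section V concludes. Two short lemmas are proved in the Appendix.

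**Problem:** Find conditions on the system under which a sample never becomes more valuable because other samples have been taken.

**Literature Review:** The Kalman filter MSE is not supermodular for general sensor scheduling problems [3], and greedy sensor selection can perform arbitrarily badly [4]. Singh et al. [5] give sufficient conditions that involve an M-matrix prior information matrix. Chamon et al. [6] prove approximate supermodularity. In regression, Das and Kempe relate the failure of diminishing returns to suppressor variables [7] and derive greedy bounds from eigenvalues [8]. Our counterexample is a suppressor that fits within the hypotheses of [1].

For Gaussian vectors whose precision matrix has nonpositive off-diagonal entries, supermodularity is known; see Friedland and Gaubert [9], Chen and Wei [10], and Kelner et al. [11, Theorem 8]. The scalar-state case of our theorem follows from that theory. The closest argument to ours is that of Jain, Seth and Tomar [12, Section 3.1], who write the second derivative of a posterior variance as a product of three covariances. We use a block form of this identity. Its sign needs a different argument here, because for a vector state and positive $A$ the precision matrix of the trajectory has positive off-diagonal entries.

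**Contribution:** We do not prove the theorem of [1] as stated, since Theorem 1 below refutes it. Theorem 2 recovers its conclusion after one of its three hypotheses is changed. The proof is self-contained and uses no lemma of [1]. We also show that the claims of [1] about the total error and the greedy algorithm fail under the original hypotheses and hold under the corrected ones.

## II. PROBLEM FORMULATION

A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. For matrices, $\ge$ is the entrywise order and $\succeq$ is the positive semidefinite order.

### A. Dynamics and Measurement Model

Let
$$x_{i+1}=Ax_i+w_i,\qquad y_i=Cx_i+v_i,$$
with $x_i\in\mathbb R^n$, $y_i\in\mathbb R^m$ and $C\neq0$. The vectors $x_0,w_0,w_1,\dots,v_0,v_1,\dots$ are independent, centered and Gaussian. The vectors $x_0$ and $w_i$ have covariance $\omega I$, and each $v_i$ has covariance $\sigma^2I$, where $\omega,\sigma^2>0$.

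### B. Non-Recursive Formulation

Fix a time $k$. Let $\Phi$ be the block lower triangular matrix with $(i,j)$ block $CA^{i-j}$ for $0\le j\le i\le k$. The stacked measurements $(y_0,\dots,y_k)$ have covariance $\omega\Phi\Phi'+\sigma^2I$. Put $\lambda=\lambda_{\max}(\Phi'\Phi)$, and let $t$ be the largest squared norm of a row of $\Phi/\sigma$.

The hypotheses of [1, Theorem 1], which are listed in Lemma 2 of that paper, are:

- **(H1)** $A\ge0$ and $C\ge0$.
- **(H2)** $\omega\le\frac12\big(1+\sqrt{1+4/t}\big)$, that is, $t\omega(\omega-1)\le1$.
- **(H3)** $\omega>1$ and $\sigma^2\ge\frac{\omega}{\omega-1}\lambda$.

We omit $\omega=1$, where the last bound is undefined. Since $t\le\lambda/\sigma^2$, (H3) gives $t\omega(\omega-1)\le(\omega-1)^2$. Hence
$$\text{(H3) and }\omega\le2\text{ together imply (H2).}\tag{1}$$

The corrected theorem uses two other numbers. The first is the signal-to-noise ratio
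$$\eta=\frac{\omega}{\sigma^2}\,\lambda_{\max}\Big(\sum_{i=0}^k(CA^i)'CA^i\Big).$$
The sum is the upper left block of $\Phi'\Phi$, so (H3) implies $\eta\le\omega-1$. The second is the positivity margin
$$\mu=\min\big\{u_a/\|u\| \;:\; u\text{ a nonzero row of }A,\ A'\text{ or }C,\ \ 1\le a\le n\big\}.$$
If all entries of $A$ and $C$ are positive, then $\mu>0$. If $n=1$ and (H1) holds, then $\mu=1$.

### C. Sensor Sampling Model

For a set $P\subseteq\{0,\dots,k\}$ of sampling times, write $y_P=(y_i)_{i\in P}$ and
$$e_k(P)=E\,\big\|x_k-E[x_k\mid y_P]\big\|^2.$$
Put $J=(\omega/\sigma^2)C'C$. For $z\in[0,1]^{k+1}$, define a symmetric positive definite matrix $Q(z)$ through its quadratic form on trajectories $X=(x_0,\dots,x_k)$:
$$X'Q(z)X=\sum_{i=0}^k\Big(\|x_i-Ax_{i-1}\|^2+z_i\,x_i'Jx_i\Big),\qquad x_{-1}:=0.\tag{2}$$
Let $\Sigma_{ij}(z)$ be the $n\times n$ blocks of $\Sigma(z)=Q(z)^{-1}$, and let $1_P$ be the indicator vector of $P$. By Bayes' rule, the trajectory has precision matrix $Q(1_P)/\omega$ given $y_P$. Therefore
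$$e_k(P)=\omega\operatorname{tr}\Sigma_{kk}(1_P).\tag{3}$$

**Lemma 1.** *For each $z\in[0,1]^{k+1}$ there are symmetric matrices $D_0,\dots,D_k$, with eigenvalues in $[\frac1{1+\eta},1]$, such that*
$$\Sigma_{ij}(z)=\sum_{l=0}^{\min(i,j)}D_i\,(AD_{i-1})\cdots(AD_l)\,(A'D_{l+1})\cdots(A'D_j).\tag{4}$$
*The factors containing $A$ are absent when $l=i$, and those containing $A'$ are absent when $l=j$.*

The proof is in the Appendix.

### D. Optimization Formulation

Given a budget $1\le p\le k+1$, minimizing $e_k$ is the same as maximizing the error reduction:
$$\underset{|P|\le p}{\text{maximize}}\quad g(P):=e_k(\emptyset)-e_k(P).\tag{5}$$
The function $g$ is nondecreasing, since further measurements cannot raise the minimum MSE.

## III. MAIN RESULT

### A. Supermodularity

**Definition III.1.** Write $P+i$ for $P\cup\{i\}$. A set function $f$ is *supermodular* if, for every $P$ and all distinct $i,j\notin P$,
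$$f(P+i+j)-f(P+i)-f(P+j)+f(P)\ge0.\tag{6}$$

### B. Supermodularity of Mean Square Error at Fixed Time

Theorem 1 of [1] asserts that (H1)–(H3) make $e_k$ supermodular. We first show that they do not.

**Theorem 1.** *Let*
$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad C=\begin{pmatrix}1&1\end{pmatrix},\qquad k=2.$$
*Then $e_2$ is not supermodular for any $\omega,\sigma^2>0$. For $\omega=2$ and $\sigma^2=16$, hypotheses (H1)–(H3) hold. With these variances, the system remains a counterexample when the zeros of $A$ are replaced by sufficiently small positive numbers.*

*Proof:* With superscripts denoting coordinates,
$$y_0=x_0^{(1)}+x_0^{(2)}+v_0,\qquad y_1=x_0^{(2)}+w_0^{(1)}+w_0^{(2)}+v_1,\qquad x_2=\big(w_0^{(2)}+w_1^{(1)},\;w_1^{(2)}\big)'.$$
The sample $y_0$ is independent of $x_2$, so $e_2(\{0\})=e_2(\emptyset)=3\omega$. Conditioning on $y_0$ leaves $\operatorname{Cov}(x_2,y_1)=(\omega,0)'$ unchanged, but lowers the variance of $y_1$ by $\omega^2/(2\omega+\sigma^2)$. Thus
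$$e_2(\{0,1\})=3\omega-\frac{\omega^2}{3\omega+\sigma^2-\frac{\omega^2}{2\omega+\sigma^2}}\;<\;3\omega-\frac{\omega^2}{3\omega+\sigma^2}=e_2(\{1\}),$$
and (6) fails at $P=\emptyset$.

The rows of $\Phi$ are linearly independent and have squared norms $2,3,3$, so $\lambda<8$. For $\omega=2$ and $\sigma^2=16$, (H3) therefore holds strictly, and (H2) follows from (1). Both the strict inequality in (H3) and the violation of (6) persist under small changes of $A$. ∎

*Remark.* Two steps of the argument in [1] are invalid. First, it inverts $H_{k-1}=L'L$, where $L=(A^k,\dots,A,I)$, although this matrix has order $n(k+1)$ and rank $n$. Second, its appendix deduces $x'F^{-1}y\le x'F^{-2}y$ from $F^{-1}\succeq I$. That deduction is valid for $x=y$, but not for all nonnegative $x,y$. For $F^{-1}=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and the two coordinate vectors, it would give $-1\le-4$.

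By Theorem 1, no choice of noise levels works for every nonnegative system. A positive margin $\mu$ removes the obstruction.

**Theorem 2.** *Assume (H1) and*
$$\frac{\eta}{2+\eta}\le\mu.\tag{7}$$
*Then $e_k$ is supermodular. Under (H1), condition (7) holds in each of these cases:*

*(a) Hypothesis (H3) holds, and (H2) is replaced by*
$$\frac{\omega-1}{\omega+1}\le\mu.\tag{H2*}$$

*(b) The state is scalar, with $\omega$ and $\sigma^2$ arbitrary.*

*(c) All entries of $A$ and $C$ are positive, and $\sigma^2\ge\frac{1-\mu}{2\mu}\,\omega\lambda$.*

*Proof:* The derivative $\partial Q/\partial z_i$ has $J$ in block $(i,i)$ and zeros elsewhere. Applying $\partial\Sigma=-\Sigma(\partial Q)\Sigma$ twice gives
$$\frac{\partial^2\operatorname{tr}\Sigma_{kk}}{\partial z_i\,\partial z_j}
=2\operatorname{tr}\big(\Sigma_{ki}J\Sigma_{ij}J\Sigma_{jk}\big)
=\frac{2\omega^2}{\sigma^4}\operatorname{tr}\Big[(C\Sigma_{ik})'\,(C\Sigma_{ij})\,C'\,(C\Sigma_{jk})\Big].\tag{8}$$
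By (3), the left side of (6) for $f=e_k$ is $\omega$ times the integral of (8) over $(z_i,z_j)\in[0,1]^2$, with the other coordinates fixed at those of $1_P$. It therefore suffices to show that $C\Sigma_{ij}(z)\ge0$ for all $i,j,z$.

By (4), $C\Sigma_{ij}$ is a sum of products of matrices $CD_l$, $AD_l$ and $A'D_l$. Each of these is entrywise nonnegative, by Lemma 2 below applied to the rows of $C$, $A$ and $A'$. This proves supermodularity.

The left side of (7) is increasing in $\eta$ and less than $1$. Cases (a), (b) and (c) follow, respectively, from $\eta\le\omega-1$, from $\mu=1$, and from $\eta\le\omega\lambda/\sigma^2$. ∎

**Lemma 2.** *Assume (7). Let $D$ be symmetric with eigenvalues in $[\frac1{1+\eta},1]$, and let $u$ be a row vector whose entries are all at least $\mu\|u\|$. Then $uD\ge0$.*

The proof is in the Appendix.

If $A$ has spectral radius less than $1$, then $\eta$ is bounded in $k$. For such a system with positive entries, a single threshold on $\sigma^2/\omega$ gives supermodularity at all times.

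### C. Greedy Algorithm

The greedy algorithm starts from $P=\emptyset$ and, $p$ times, adds a time $j\notin P$ that maximizes $g(P+j)$. Let $G$ be its output and let $P^*$ solve (5).

**Theorem 3.**

*(a) Under (H1) and (7), $g(G)\ge(1-1/e)\,g(P^*)$.*

*(b) Under (H3), with no sign condition on $A$ or $C$, $g(G)\ge(1-e^{-1/\omega})\,g(P^*)$.*

*(c) Over systems satisfying (H1)–(H3), with $\omega$ and the number of outputs allowed to grow, the infimum of $g(G)/g(P^*)$ is $0$. This holds already for $n=6$ and $k=p=2$.*

*Proof:* Parts (a) and (b) follow the arguments of [2] and [8]. Suppose that, for some $\kappa\ge1$ and all disjoint $P,T$,
$$g(P\cup T)-g(P)\le\kappa\sum_{j\in T}\big(g(P+j)-g(P)\big).\tag{9}$$
Take $T=P^*\setminus P$ and use monotonicity. The greedy step from $P$ then gains at least $(g(P^*)-g(P))/(\kappa p)$. Hence
$$g(P^*)-g(G)\le\Big(1-\frac1{\kappa p}\Big)^p g(P^*)\le e^{-1/\kappa}g(P^*).$$
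In case (a), Theorem 2 gives (9) with $\kappa=1$.

In case (b), put $R=\operatorname{Cov}(y_T\mid y_P)$ and $B=\operatorname{Cov}(y_T,x_k\mid y_P)$, with diagonal blocks $R_{jj}$ and block rows $B_j$. The noise $v_T$ is independent of the states and of $y_P$, and conditioning decreases covariance. With (H3), this gives
$$\sigma^2I\preceq R\preceq(\sigma^2+\omega\lambda)I\preceq\omega\sigma^2I.$$
Consequently
$$\operatorname{tr}(B'R^{-1}B)\le\sigma^{-2}\sum_{j\in T}\operatorname{tr}(B_j'B_j)\le\omega\sum_{j\in T}\operatorname{tr}(B_j'R_{jj}^{-1}B_j).$$
By the Gaussian conditioning formula, this is (9) with $\kappa=\omega$.

Part (c) is proved in Example 3 of Section IV. ∎

### D. Supermodularity of Total Mean Square Error

For $P\subseteq\{0,\dots,N-1\}$, the total error considered in [1] is
$$f(P)=\sum_{k=1}^{N-1}e_k\big(P\cap\{0,\dots,k\}\big).$$

**Corollary 1.** *If (H1) and (7) hold at $k=N-1$, then $f$ is supermodular. Parts (a) and (b) of Theorem 3 hold for $g=f(\emptyset)-f$ when their hypotheses hold at $k=N-1$.*

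*Proof:* Both $\eta$ and $\lambda$ are nondecreasing in $k$, so the hypotheses hold at all earlier times. Inequalities (6) and (9) are preserved by adjoining times on which a function does not depend, and by summation. ∎

## IV. EXAMPLES

The first two examples use the following test. Let $y_0,y_1$ be scalar, with variances $d_0,d_1$ and covariance $c>0$, and put $b_i=\operatorname{Cov}(x_k,y_i)$. Then
$$g(\{i\})=\frac{\|b_i\|^2}{d_i},\qquad g(\{0,1\})=\frac{d_1\|b_0\|^2+d_0\|b_1\|^2-2c\,b_0'b_1}{d_0d_1-c^2}.$$
So $e_k$ violates (6) at $P=\emptyset$, $\{i,j\}=\{0,1\}$ exactly when
$$c\Big(\frac{\|b_0\|^2}{d_0}+\frac{\|b_1\|^2}{d_1}\Big)>2\,b_0'b_1.\tag{10}$$
This inequality is homogeneous, so we divide all covariances by $\omega$ when applying it.

**Example 1: (H1)–(H3) do not make the total error supermodular.** Take $N=2$, so that $f=e_1$, and let
$$A=\begin{pmatrix}1&0&0\\0&0&0\\0&5&0\end{pmatrix},\qquad C=\begin{pmatrix}1&1&0\end{pmatrix},\qquad\omega=2,\qquad\sigma^2=10.$$
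The two rows of $\Phi$ are independent and have squared norms $2$ and $3$. Thus $\lambda<5$, (H3) holds strictly, and (1) gives (H2). Here
$$d_0=7,\quad d_1=8,\quad c=1,\quad b_0=(1,0,5)',\quad b_1=(2,1,0)'.$$
Inequality (10) reads $\frac{26}7+\frac58>4$, which is true. By continuity, the zeros of $A$ and $C$ can again be made positive.

**Example 2: (H2\*) has the right order as $\mu\to0$.** Condition (H2\*) allows every $\omega\le1+2\mu$. We show that it cannot be replaced by $\omega\le1+46\mu$, even if (H2) is also kept. For $0<\varepsilon\le1/100$, let
$$A=\begin{pmatrix}\varepsilon&1\\\varepsilon^2&\varepsilon\end{pmatrix},\quad C=\begin{pmatrix}1&1\end{pmatrix},\quad k=2,\quad\omega=1+45\varepsilon,\quad\sigma^2=\frac{\omega}{5\varepsilon}.$$
Write $h=1+\varepsilon$, $q=1+\varepsilon^2$ and $u=(1,\varepsilon)'$. Then $\mu=\varepsilon/\sqrt q$, so $\omega\le1+46\mu$. Since $A^2=2\varepsilon A$,
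$$\lambda\le\operatorname{tr}(\Phi'\Phi)=6+(2+4\varepsilon^2)h^2q<9.$$
This gives (H3), and then (H2) by (1). Moreover,
$$c=h^2,\qquad d_1=2+h^2q+\frac1{5\varepsilon},\qquad b_0=2\varepsilon h\,u,\qquad b_1=(1+2\varepsilon q)h\,u.$$
Dropping the first term on the left of (10), we see that (10) holds if $h^2(1+2\varepsilon q)>4\varepsilon d_1$. The left side exceeds $1$, while $4\varepsilon d_1<16\varepsilon+\frac45<1$. So $e_2$ is not supermodular.

**Example 3: proof of Theorem 3(c).** Fix $0<\varepsilon\le1/4$ and $k=p=2$. Begin with $\omega=1$ and $\sigma^2=s$. For a parameter $M>0$, define nonnegative matrices by their action on $x=(\alpha,\beta,\gamma,\zeta,\theta,\phi)'$:
$$Ax=\big(\varepsilon^{-2}\alpha,\;0,\;0,\;M\gamma,\;2\varepsilon M\zeta,\;M^2\beta\big)',\qquad Cx=(\alpha+\varepsilon\beta,\;\gamma)'.$$
The noiseless outputs $\bar y_i=Cx_i$ do not depend on $M$. Their joint covariance is nonsingular, because $C$ has full row rank. Also $x_2/M^2\to(0,0,0,0,2\varepsilon\gamma_0,\beta_1)'$ in mean square as $M\to\infty$. Hence, as $M\to\infty$ and $s\to0$,
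$$g(P)/M^4\;\longrightarrow\;\bar g(P)=\operatorname{Var}E[\beta_1\mid\bar y_P]+4\varepsilon^2\operatorname{Var}E[\gamma_0\mid\bar y_P].$$
The second term equals $4\varepsilon^2$ if $0\in P$, and $0$ otherwise. The first term behaves as follows.

- It is $0$ if $1\notin P$, by independence.
- It is at most $\varepsilon^2$ if $2\notin P$. Indeed, $\bar y_0$ and $\bar y_1$ are functions of $\varepsilon\beta_1+w_0^{(1)}$ and of variables independent of the pair $(\beta_1,w_0^{(1)})$.
- It is at least $1-2\varepsilon^2$ if $P=\{1,2\}$, because $(\bar y_1^{(1)}-\varepsilon^2\bar y_2^{(1)})/\varepsilon=\beta_1-\varepsilon(w_1^{(1)}+\varepsilon\beta_2)$.

Time $0$ is thus strictly the best single time for $\bar g$, and every pair containing it has $\bar g\le5\varepsilon^2$. Since $5/(1-2\varepsilon^2)<6$, we can fix $M$ large and $s>0$ small so that $g(G)<6\varepsilon^2g(P^*)$.

It remains to enforce (H2) and (H3) without changing this ratio. First set $\omega=1+\lambda/s$ and $\sigma^2=s\omega$. This multiplies $g$ by $\omega$ and gives (H3). Then replace $C$ by $r$ stacked copies of $C/\sqrt r$. The matrix $C'C$ is unchanged, and therefore so are $\lambda$ and, by (3), the function $g$. The number $t$ is divided by $r$, so (H2) holds for large $r$. Letting $\varepsilon\to0$ completes the proof. ∎

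## V. CONCLUSIONS

The hypotheses of [1] imply neither supermodularity, of the fixed-time or the total error, nor the $1-1/e$ greedy guarantee. All three conclusions hold once (H2) is replaced by (H2\*). For supermodularity, the permitted size of $\omega-1$ is optimal up to a constant factor as $\mu\to0$.

Theorem 2 says nothing when a nonzero row of $A$, $A'$ or $C$ contains a zero, as happens in the numerical example of [1]. Theorem 1 shows that some such systems fail at every noise level. We have not determined which of them are supermodular, but Theorem 3(b) applies to all of them whenever (H3) holds.

## APPENDIX

### PROOF OF LEMMA 1

We complete squares backward in time, as in the standard backward information filter [13]. Put $\Lambda_{k+1}=0$ and $D_{k+1}=I$, and for $i=k,\dots,0$ define
$$\Lambda_i=z_iJ+A'(I-D_{i+1})A,\qquad D_i=(I+\Lambda_i)^{-1}.$$
Every $\Lambda\succeq0$ satisfies $0\preceq I-(I+\Lambda)^{-1}\preceq\Lambda$. By backward induction,
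$$0\preceq\Lambda_i\preceq J+A'\Lambda_{i+1}A\preceq\sum_{l=0}^{k-i}(A^l)'JA^l\preceq\eta I.$$
So each $D_i$ is well defined and has its eigenvalues in $[\frac1{1+\eta},1]$.

With $\xi_i=x_i-D_iAx_{i-1}$, the form (2) becomes
$$X'Q(z)X=\sum_{i=0}^k\xi_i'D_i^{-1}\xi_i.$$
To check this, note that both sides have the cross terms $-2x_i'Ax_{i-1}$. The diagonal blocks agree because $D_i^{-1}+A'D_{i+1}A=I+z_iJ+A'A$ for $i<k$, and $D_k^{-1}=I+z_kJ$.

Now let $X$ be a centered Gaussian vector with covariance $\Sigma(z)$. The map $X\mapsto(\xi_0,\dots,\xi_k)$ is linear and invertible, so the $\xi_i$ are independent with covariances $D_i$. Solving for the states gives
$$x_i=\sum_{l=0}^i(D_iA)\cdots(D_{l+1}A)\,\xi_l.$$
Taking the covariance of $x_i$ and $x_j$ yields (4). ∎

### PROOF OF LEMMA 2

This is an elementary estimate of Wielandt type [14]. The interval $[\frac1{1+\eta},1]$ has midpoint $\rho=\frac{2+\eta}{2+2\eta}$ and half-length $\rho\frac{\eta}{2+\eta}\le\rho\mu$. So $D-\rho I$ has operator norm at most $\rho\mu$, and for each coordinate $a$,
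$$(uD)_a\ge\rho u_a-\rho\mu\|u\|\ge0.\qquad∎$$
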